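\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newenvironment{pf}{\par\textit{Proof.} }{\hfill$\square$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FI}{\mathcal{F}(I)}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\xs}{\overline{x}^{\ast}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RP}{(\mathrm{RP}_{\xs})}
\newcommand{\RD}{(\mathrm{RD}_{\xs})}
\newcommand{\WD}{(\mathrm{WD}_{\xs})}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\sol}{sol}
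\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\argmin}{argmin}

\begin{document}

\title{An exact recession criterion for minimizing the robust sum of functions, with applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dinh, Goberna and Volle proved that a linearly perturbed robust sum of closed convex functions attains its minimum if it is weakly inf-locally compact and its recession cone is a linear subspace. This paper weakens both hypotheses, in an arbitrary locally convex space, and shows that the new recession condition is exact in $\R^n$: it holds if and only if the minimum is attained for every family with the given recession functions and a proper robust sum. The same condition gives a dual problem without gap and the corresponding optimality relations. The method is applied to characterize the infinite convex inequality systems whose recession data guarantee best $\ell_q$ approximate solutions.
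\end{abstract}

\noindent\textbf{Keywords} Robust sum function $\cdot$ Existence of optimal solutions $\cdot$ Recession function $\cdot$ Duality $\cdot$ Inconsistent convex inequality systems

\section{Introduction}

Let $X$ be a real Hausdorff locally convex space with dual $X^*$, and let $\FI$ consist of the nonempty finite subsets of a set $I\neq\emptyset$. Dinh, Goberna and Volle \cite{DGV20} defined the \textit{robust sum} of proper functions $f_i:X\to\R\cup\{+\infty\}$, $i\in I$, by
\[
f(x)=\sum\nolimits_{i\in I}^{R}f_i(x):=\sup_{J\in\FI}\sum_{j\in J}f_j(x).
\]
It is the worst-case cost of the decision $x$ when one does not know which finite set $J$ of terms will be charged. For a given $\xs\in X^*$, they studied in \cite{DGV19} the problem
\[
\RP\qquad \inf\{f(x)-\ip{\xs}{x}:x\in X\}
\]
and its dual
\[
\RD\qquad \sup\Big\{-\sum_{j\in J}f_j^*(x_j^*):J\in\FI,\ x_j^*\in X^*,\ \sum_{j\in J}x_j^*=\xs\Big\}.
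\]
Their existence theorem \cite[Theorem 3.1]{DGV19} assumes that the $f_i$ are closed and convex, that $f$ is proper with weakly locally compact lower level sets, and that
\begin{equation}\label{old}
\overline{\operatorname{cone}}\,\co\Big\{\Big(\bigcup_{J\in\FI}\sum_{j\in J}\dom f_j^*\Big)-\xs\Big\}\ \text{ is a linear subspace of }X^*.
\end{equation}
It concludes that the optimal set $\sol\RP$ is a nonempty weakly compact convex set plus a finite-dimensional subspace.

Condition (\ref{old}) depends on the $f_i$ only through their recession functions, and it says that the recession cone of the objective is a subspace. It fails for very simple solvable problems, such as minimizing $\max\{0,x\}$, the robust sum of $0$ and $x$ on $\R$. We ask for the weakest condition on the recession functions that guarantees an optimal solution.

The answer is a condition (R), stated in Section 3. It concerns the family $\HH$ of those $J$ whose perturbed partial sums have zero asymptotic slope along every recession direction of the objective. It requires (\ref{old}) for $\HH$ alone, one direction along which all the other partial sums decrease at a uniform rate, and a transversality property of the functions that $\HH$ does not use. Our main result has two parts.
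\begin{itemize}
\item In any locally convex space, (R) and a compactness assumption in a quotient space imply that $\RP$ is solvable (Theorem \ref{exist}). These hypotheses follow from those of \cite[Theorem 3.1]{DGV19}, and they can hold when both of the latter fail.
\item In $\R^n$, for arbitrary $I$ and $\xs$, (R) is \textit{necessary and sufficient} for the solvability of all the problems with the same recession functions and a proper robust sum (Theorem \ref{exact}).
\end{itemize}
Necessity is the harder part, because one may only choose the summands $f_i$, and not their partial sums separately. It is a finite-dimensional fact: it fails in Hilbert space (Example \ref{hilbert}).

Later work has treated duality for partial and constrained robust sums \cite{DGLV21} and subdifferential calculus for infinite sums \cite{HJV,HKL}. The primal attainment theorem for convex infinite programs in \cite[Theorem 3.1]{DGLV} again assumes that the recession cone is a subspace. Rockafellar's Helly-type theorems \cite[Sections 21 and 27]{Rock} allow finitely many affine exceptions to that assumption, and Bertsekas and Tseng \cite{BT} give further sufficient conditions by means of retractive and horizon directions. Our sufficiency proof uses the idea, found in these works, of moving along a recession direction until some of the functions become irrelevant. In conic programming, conditions valid for all data were studied in \cite{STO}, and Pataki's closedness criterion \cite{Pataki} is similar in spirit to (R). We know of no earlier necessary and sufficient recession criterion for robust sums, even for affine summands.

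A finite linear inequality system always has a least squares solution \cite{CHP}, but an infinite one need not have best approximate solutions. Sufficient conditions are known for the $\ell_\infty$ norm \cite{GHL} and, for convex systems, for the $\ell_1$ and $\ell_\infty$ norms \cite[Section 6]{DGV19}. We obtain the exact recession condition in $\R^n$, which is the same for all $\ell_q$ norms.

Section 2 collects notation and standard facts. Section 3 introduces (R) and proves the existence theorem, and Section 4 proves the converse. Section 5 derives primal-dual relations, including a sharp bound on the gap between $\RP$ and $\RD$. Section 6 deals with inconsistent systems.

\section{Preliminaries}

We write $\co S$, $\cl S$, $\ri S$ and $\sigma_S$ for the convex hull, closure, relative interior and support function of a set $S$. The convex cone generated by $S\cup\{0\}$ is $\pos S$, the polar cone is $S^\circ=\{x:\ip{e}{x}\le0,\ \forall e\in S\}$, and $S^\perp=S^\circ\cap-S^\circ$. The lineality space of a convex cone $C\ni0$ is $\lin C=C\cap-C$. If a finite sum of elements of $C$ lies in $\lin C$, then so does each summand. In particular,
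\begin{equation}\label{lin}
\lin\pos S=\pos(S\cap\lin\pos S).
\end{equation}
We put $r^+=\max\{r,0\}$. A sum of nonnegative terms over an arbitrary set is the supremum of its finite subsums.

The following facts in $\R^m$ are standard \cite[Sections 6, 9, 14 and Theorem 20.2]{Rock}.
\begin{itemize}
\item[(F1)] If $\Sigma$ is compact and $0\notin\co\Sigma$, then $\pos\Sigma$ is closed. If $C_1,C_2$ are closed convex cones with $C_1\cap-C_2=\{0\}$, then $C_1+C_2$ is closed.
\item[(F2)] For a closed convex cone $Q$ and a subspace $L$, one has $Q\cap L=\{0\}$ if and only if $Q^\circ+L^\perp=\R^m$.
\item[(F3)] If $P\ni0$ is a convex cone and $Q$ is a polyhedral cone disjoint from $\ri P$, then some linear form is nonpositive on $P$, negative on $\ri P$ and nonnegative on $Q$.
\end{itemize}

Let $\Gamma(X)$ be the set of proper closed convex functions on $X$. A function is \textit{weakly inf-locally compact} if its lower level sets $[g\le r]$, $r\in\R$, are weakly locally compact. The \textit{recession function} of $g\in\Gamma(X)$ is $g^\infty=\sigma_{\dom g^*}$. It satisfies
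\begin{equation}\label{rec}
g(x+v)\le g(x)+g^\infty(v),\quad\forall x,v\in X,
\end{equation}
and $[g^\infty\le0]$ is the recession cone of every nonempty lower level set of $g$. The recession function of a proper finite sum is the sum of the recession functions (see \cite[Section 2]{DGLV}).

Let $A\subset\R^n$ be nonempty, closed and convex, and let $b:A\to\R$ be arbitrary. If $g=\sup_{a\in A}(\ip{a}{\cdot}-b(a))$ is finite at some point, then
\begin{equation}\label{build}
g\in\Gamma(\R^n)\quad\text{and}\quad\dom g^*=A.
\end{equation}
Indeed, $g^*\le b$ on $A$, while $g(x+v)\le g(x)+\sigma_A(v)$ forces $\dom g^*\subset A$.

Finally, let $\mathbf 1_J$ be the characteristic vector of $J\subset I$, and put
\[
\Lambda:=\Big\{\lambda\in[0,1]^I:\ \supp\lambda\text{ is finite},\ \sum_i\lambda_i\ge1\Big\}.
\]
Part (a) of the next lemma is a variant of the known formula for the sum of the $k$ largest of finitely many numbers \cite{OT}.

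\begin{lemma}\label{basic}
$(a)$ For $r_i\in\R\cup\{+\infty\}$, $i\in I$, one has
\[
\sum\nolimits^R_{i\in I}r_i=\min_{\tau\le0}\Big\{\tau+\sum_{i\in I}(r_i-\tau)^+\Big\}.
\]
$(b)$ $\Lambda=\co\{\mathbf 1_J:J\in\FI\}$. Hence, for nonempty convex sets $A_i$,
\[
\co\bigcup_{J\in\FI}\sum_{j\in J}A_j=\Big\{\sum_i\lambda_ia_i:\lambda\in\Lambda,\ a_i\in A_i\Big\}.
\]
\end{lemma}

\begin{pf}
(a) For $\tau\le0$ and $J\in\FI$ we have $\sum_Jr_j=|J|\tau+\sum_J(r_j-\tau)\le\tau+\sum_I(r_i-\tau)^+$. At $\tau=\min\{0,\sup_ir_i\}$ the last expression equals $\sup_ir_i$ if this supremum is nonpositive, and $\sum_Ir_i^+$ otherwise. In both cases it does not exceed the robust sum.

(b) The set $\Lambda$ is convex and contains each $\mathbf 1_J$. Given $\lambda\in\Lambda$, partition $[0,\sum_i\lambda_i[$ into half-open intervals $P_i$ of lengths $\lambda_i$. For $s\in[0,1[$ the set $J(s)=\{i:P_i\cap(s+\mathbb Z)\ne\emptyset\}$ is nonempty, and $\lambda=\int_0^1\mathbf 1_{J(s)}\,ds$. This is a finite convex combination. The second formula follows from the first and the convexity of the $A_i$.
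\end{pf}

\section{Minimizing the robust sum: a recession criterion}

In Sections 3 to 5 we assume that $(f_i)_{i\in I}\subset\Gamma(X)$ and that $f=\sum^R_{i\in I}f_i$ is proper. For $J\in\FI$ put
\[
F_J:=\sum_{j\in J}f_j-\xs,\qquad p_J:=F_J^\infty=\sum_{j\in J}f_j^\infty-\xs.
\]
The objective of $\RP$ is $F:=f-\xs=\sup_JF_J$, and its recession cone is
\[
K:=\{v\in X:p_J(v)\le0,\ \forall J\in\FI\}.
\]
We associate with $K$ the sets
\begin{align*}
\HH&:=\{J\in\FI:p_J=0\text{ on }K\},& M&:=\{v\in X:p_J(v)\le0,\ \forall J\in\HH\},\\
N&:=I\setminus\bigcup_{J\in\HH}J,& D&:=\Big\{v\in X:\sup_{i\in N}f_i^\infty(v)<+\infty\Big\},
\end{align*}
where $D=X$ if $N=\emptyset$. Note that $M$ is closed and contains $K$. We say that \textit{condition} (R) holds if
\begin{itemize}
\item[(R1)] $\HH\neq\emptyset$ and $M$ is a linear subspace;
\item[(R2)] there is $d\in K$ such that $p_J(d)\le-1$ for all $J\in\FI\setminus\HH$;
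\item[(R3)] $M+D=X$.
\end{itemize}
This condition involves only $\xs$ and the recession functions $f_i^\infty$.

Let $h:=\sup_{J\in\HH}F_J$, a linearly perturbed partial robust sum in the sense of \cite{DGLV21}. Under (R1) we have $h\in\Gamma(X)$ and $h\le F$. By (\ref{rec}), $h$ is invariant under translations by $M$, so it induces a function $\widetilde h$ on $X/M$.

\begin{lemma}\label{reduce}
If $\mathrm{(R)}$ holds, then $h(y)=\min\{F(x):x\in y+M\}$ for every $y\in X$.
\end{lemma}

\begin{pf}
Since $F\ge h=h(y)$ on $y+M$, it suffices to assume $h(y)<+\infty$ and to find a point of $y+M$ where $F\le h(y)$.

Fix $x_0\in\dom f$. By (R3), after changing $y$ within its coset, we may assume that $y-x_0\in D$. As $f_i(x_0)\le f(x_0)$, (\ref{rec}) gives $\sup_{i\in N}f_i(y)<+\infty$.

Take $d$ from (R2), and put $\alpha_i=f_i^\infty(d)\in\R$ and $\alpha=\ip{\xs}{d}$. Then
\begin{equation}\label{alpha}
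\sum_{j\in J}\alpha_j=\alpha\quad(J\in\HH),\qquad\sum_{j\in J}\alpha_j\le\alpha-1\quad(J\in\FI\setminus\HH).
\end{equation}
Fix $J_0\in\HH$. For $i\in N$, comparing $J_0$ with $J_0\cup\{i\}$ gives $\alpha_i\le-1$. Hence, for large $t$, the point $x=y+td$ satisfies $f_i(x)\le0$ for all $i\in N$. We claim that $x\in\dom f$ for large $t$.

Suppose first that $\alpha<0$. Since $\alpha_i\le\alpha$ for all $i$, the members of $\HH$ are singletons. So $f_i(y)\le h(y)+\ip{\xs}{y}$ for $i\notin N$. By (\ref{rec}), for large $t$ we get $f_i(x)\le0$ for all $i\in I$, and thus $f(x)\le0$.

Suppose now that $\alpha\ge0$, and let $I'=I\setminus(N\cup J_0)$. For $i\in I'$, adding $i$ to $J_0$ shows that $\alpha_i\le0$. Removing $i$ from a member of $\HH$ that contains it shows that $\alpha_i\ge0$ (if that member is $\{i\}$, then $\alpha_i=\alpha\ge0$). By (\ref{alpha}), $J_0\cup J\in\HH$ for every finite $J\subset I'$. Therefore
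\[
F_{J_0}(x)+\sum_{i\in I'}f_i^+(x)\le h(x)=h(y)<+\infty,
\]
and $f(x)\le\sum_{i\in I}f_i^+(x)<+\infty$. This proves the claim.

For all $J\notin\HH$ and $s\ge0$ we now have $F_J(x+sd)\le F(x)-s$, which is at most $h(y)$ for large $s$. For $J\in\HH$ we have $F_J(x+sd)\le h(y)$, because $x+sd\in y+M$. Hence $F(x+sd)\le h(y)$ for large $s$.
\end{pf}

\begin{theorem}[Existence of optimal solutions]\label{exist}
Assume that $\mathrm{(R)}$ holds and that $\widetilde h$ is weakly inf-locally compact on $X/M$ (which is automatic if $M$ has finite codimension). Then $\RP$ has an optimal solution. Moreover,
\[
\min\RP=\min h,\qquad\sol\RP+M=\argmin h,
\]
and the image of $\sol\RP$ in $X/M$ is convex and weakly compact.
\end{theorem}

\begin{pf}
A nonempty level set $[h\le r]=\bigcap_{J\in\HH}[F_J\le r]$ has recession cone $M$. So $S=[\widetilde h\le r]$ is closed, convex and weakly locally compact, and contains no half-line.

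We recall why such a set is weakly compact, all topological terms being weak. Translate $S$ so that $0\in S$, and take a closed convex neighbourhood $U$ of $0$ with $S\cap U$ compact. The compact sets $k^{-1}S\cap\operatorname{bd}U$, $k\in\mathbb N$, decrease. They have no common point, since it would generate a half-line in $S$. So one of them is empty, and then the connected set $k^{-1}S$ is a closed subset of $S\cap U$.

Thus $\argmin\widetilde h$ is nonempty, convex and weakly compact. All the assertions now follow from Lemma \ref{reduce}.
\end{pf}

\begin{remark}\rm
Theorem \ref{exist} contains \cite[Theorem 3.1]{DGV19}. The polar of the cone in (\ref{old}) is $K$, so (\ref{old}) means that $K$ is a subspace. Each sublinear function $p_J$ then vanishes on $K$. Hence $\HH=\FI$, $M=K$, $N=\emptyset$, $h=F$, and (R) holds with $d=0$.

If $f$ is weakly inf-locally compact, so is $F$, because $[F\le r]\cap[\xs\le s]$ is a closed subset of $[f\le r+s]$. The subspace $M$ has a translate in a level set of $F$, so it is finite-dimensional and has a topological complement $Y$. Identifying $\widetilde h$ with $F|_Y$, we find that $\sol\RP$ is the sum of $M$ and a nonempty weakly compact convex subset of $Y$.
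\end{remark}

\begin{example}\label{plane}\rm
Let $X=\R^2$ and $\xs=0$. Consider affine functions with slopes $(0,1)$, $(0,-1)$ and $(-\xi_i,\eta_i)$, $i\in\mathbb N$, where $\xi_i>0$. Then $K=\R_+\times\{0\}$, so (\ref{old}) never holds. Here $M=\R\times\{0\}$ and $N=\mathbb N$. Condition (R2) reads $\inf_i\xi_i>0$, and (R) amounts to
\[
\sup_{i\in\mathbb N}\frac{1+|\eta_i|}{\xi_i}<+\infty.
\]
\end{example}

\begin{example}\rm
On $X=\ell_2\times\ell_\infty$ take $\xs=0$, $f_0(x,y)=\|x\|^2$ and $f_i(x,y)=\|x-c_i\|-y_i$, $i\ge1$, with $(c_i)$ bounded in $\ell_2$. Then $K=\{(0,y):y\ge0\}$ is neither a subspace nor weakly locally compact, so both hypotheses of \cite[Theorem 3.1]{DGV19} fail. Theorem \ref{exist} applies, with $\HH=\{\{0\}\}$, $M=\{0\}\times\ell_\infty$, $d=(0,(1,1,\dots))$, $D=X$ and $\widetilde h=\|\cdot\|^2$ on $\ell_2$.
\end{example}

\section{Exactness of the criterion in finite dimensions}

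In this section $X=\R^n$ and $A_i:=\cl\dom f_i^*$, so that $f_i^\infty=\sigma_{A_i}$. We put
\[
Z:=\co\bigcup_{J\in\FI}\sum_{j\in J}A_j .
\]
When (R) fails we must construct an unsolvable problem with the same sets $A_i$. The first lemma handles the case $\xs\notin Z$. It is an additive form of lexicographic separation (cf.\ \cite{Klee}).

\begin{lemma}\label{lex}
Let $(B_t)_{t\in T}$ be convex subsets of a Euclidean space $H$, each containing $0$. Assume that $\overline z\in H$ is not of the form $\sum_ty_t$, with $y_t\in B_t$ and $y_t=0$ for all but finitely many $t$. Then there are $z_k\in H$ and real numbers $c_{tk}\ge0$, $k\in\mathbb N$, such that:\newline
$(a)$ $\sum_tc_{tk}-\ip{\overline z}{z_k}\to-\infty$;\newline
$(b)$ $\sup_k(\ip{a}{z_k}-c_{tk})<+\infty$ for all $t\in T$ and $a\in B_t$;\newline
$(c)$ if $B_t+\R_+w\subset B_t$ for some $t$, then $\ip{w}{z_k}\le0$ for large $k$.
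\end{lemma}

\begin{pf}
We use induction on $\dim H$, the statement being vacuous in dimension $0$. The sums $\sum_ty_t$ form a convex set $B$ that misses $\overline z$. So there is $d\ne0$ with $\ip{z}{d}\le\ip{\overline z}{d}$ for all $z\in B$. The numbers $\gamma_t=\sigma_{B_t}(d)\ge0$ satisfy $\sum_t\gamma_t\le\ip{\overline z}{d}$, and $\ip{w}{d}\le0$ for every $w$ as in (c).

\textit{Case 1: $\ip{z}{d}<\ip{\overline z}{d}$ for all $z\in B$.} Let $\rho_{tk}=1$ if the supremum defining $\gamma_t$ is attained, and $\rho_{tk}=\sqrt k$ otherwise. In the latter case $\gamma_t>0$. Put $z_k=kd$ and $c_{tk}=(k\gamma_t-\rho_{tk})^+$. Then (c) is clear, and (b) follows from $\ip{a}{z_k}-c_{tk}\le\rho_{tk}-k(\gamma_t-\ip{a}{d})$. The quantity in (a) equals
\[
-k\Big(\ip{\overline z}{d}-\sum_t\gamma_t\Big)-\sum_t\min\{k\gamma_t,\rho_{tk}\}.
\]
It tends to $-\infty$ unless $\sum_t\gamma_t=\ip{\overline z}{d}$, only finitely many $\gamma_t$ are positive, and all of them are attained. Case 1 excludes this.

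\textit{Case 2: $\ip{\sum_ty_t}{d}=\ip{\overline z}{d}$ for some $\sum_ty_t\in B$.} Then $\ip{y_t}{d}=\gamma_t$ for all $t$. The induction hypothesis applies in $d^\perp$ to the sets $(B_t-y_t)\cap d^\perp$ and the point $\overline z'=\overline z-\sum_ty_t$. It gives $z_k'$ and $c_{tk}'$. Put $z_k=z_k'+k(1+\|z_k'\|)d$.

We have $\ip{u}{z_k}\to-\infty$ if $\ip{u}{d}<0$, and $\ip{u}{z_k}=\ip{u}{z_k'}$ if $\ip{u}{d}=0$. This proves (c). It also shows that $\ip{a-y_t}{z_k}-c_{tk}'$ is bounded above in $k$ for each $a\in B_t$. Taking $a=0$, we find $\beta_t\ge0$, with $\beta_t=0$ when $y_t=0$, such that
\[
c_{tk}:=c_{tk}'+\ip{y_t}{z_k}+\beta_t\ge0,\quad\forall k.
\]
These numbers satisfy (b). They satisfy (a) because
$\sum_tc_{tk}-\ip{\overline z}{z_k}=\sum_tc_{tk}'-\ip{\overline z'}{z_k'}+\sum_t\beta_t$.
\end{pf}

To handle the case $\xs\in Z$ we need to decompose a vector of $\cl\pos S$ into limits of multiples of single elements of $S$. This is possible modulo a suitable subspace, which we obtain by a procedure akin to facial reduction \cite{BW}.

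For $S\subset\R^m$, write $x\preceq_Sy$ if $\ip{e}{x}\le\ip{e}{y}^+$ for all $e\in S$. Call a subspace $V$ \textit{$S$-rigid} if $x\preceq_Sy$ and $y\in V^\perp$ imply $x\in V^\perp$. The subspace $\{0\}$ is $S$-rigid, and so is $\lin\pos S$, by (\ref{lin}). Define the closed cone
\[
U(S,V):=\cl\big(\R_+(S\cup\{0\})+V\big),
\]
which need not be convex. If $V$ is $S$-rigid, then by continuity
\begin{equation}\label{rigid}
x\preceq_Sy,\ y\in V^\perp\ \Longrightarrow\ \ip{u}{x}\le\ip{u}{y}^+,\quad\forall u\in U(S,V).
\end{equation}
Taking $y=0$ gives $V\subset U(S,V)\subset S^{\circ\circ}=\cl\pos S$.

\begin{lemma}\label{chain}
Let $V_0$ be $S$-rigid, and let $G\subset\R^m$ be disjoint from $V_0$ and meet $-\cl\pos S$. Then there is an $S$-rigid subspace $V\supset V_0$ such that $G$ is disjoint from $V$ and meets $-\pos U(S,V)$. Moreover, for every $c\in\pos U(S,V)\setminus V$ there are $r\ge1$, $u_1,\dots,u_r\in U(S,V)$ and $y\in V^\perp$ such that
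\begin{equation}\label{cara}
c=u_1+\dots+u_r,\qquad\ip{u_j}{y}=-1\quad(j=1,\dots,r).
\end{equation}
\end{lemma}

\begin{pf}
Among the $S$-rigid subspaces that contain $V_0$ and miss $G$, take $V$ of maximal dimension. Put $U=U(S,V)$, $Q=\pos U$ and $V'=\lin Q\supset V$.

If $x\preceq_Sy$ and $y\in(V')^\perp$, then (\ref{rigid}) gives $\ip{u}{x}\le0$ for all $u\in U\cap V'$. By (\ref{lin}), $x\in(V')^\perp$. So $V'$ is $S$-rigid. If $V'\ne V$, then $G$ meets $V'\subset-Q$, by maximality.

If $V'=V$, consider the compact set $\Sigma=\{u\in U\cap V^\perp:\|u\|=1\}$. It misses $\lin Q$, so $0\notin\co\Sigma$. By (F1), the orthogonal sum $Q=V+\pos\Sigma$ is closed. It therefore contains $\cl\pos S$, and again $G$ meets $-Q$.

Finally, $U$ is a cone with $U+V=U$. Carath\'eodory's theorem in $\R^m/V$ writes $c$ as a sum of elements $u_j\in U$ that are linearly independent modulo $V$. Their independence provides $y$.
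\end{pf}

The next lemma is the core of the proof. It concerns a linear system with one constraint that may not be violated. From now on, $w:=(0,\dots,0,1)\in\R^{n+1}$.

\begin{lemma}\label{core}
Let $(e_t)_{t\in T}$ be a family in $\R^{n+1}$ with $\kappa:=\sup_t|\ip{e_t}{w}|<+\infty$. Put $S=\{e_t:t\in T\}\cup\{w\}$, $C=\pos S$ and $L=\lin C$. Let $T_*\subset T$ be such that the vectors $e_t$, $t\in T_*$, lie in $L$ and vanish for all but finitely many $t\in T_*$. Assume:
\begin{itemize}
\item[$\mathrm{(H)}$] if $b\in\R^T$ vanishes on $T_*$ and
$\inf\{\sum_{t}(\ip{e_t}{z}-b_t)^+:\ip{w}{z}\le0\}=0$, then this infimum is attained.
\end{itemize}
Then:\newline
$(a)$ some $d\in L^\perp$ satisfies $\ip{e}{d}\le-1$ for all $e\in S\setminus L$;\newline
$(b)$ $\{e_t:e_t\notin L\}^\circ+L^\perp=\R^{n+1}$.
\end{lemma}

\begin{pf}
Take $d\in\ri C^\circ$. For each $z\in C^\circ$ there is $\varepsilon>0$ with $d-\varepsilon z\in C^\circ$. Consequently, every element of $C_0:=C\cap d^\perp$ vanishes on $C^\circ$, and
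\begin{equation}\label{C0}
L\subset C_0\subset-\cl C.
\end{equation}
Let $T_0=\{t:\ip{e_t}{d}=0\}\supset T_*$ and $T_1=T\setminus T_0$, and put $S_j=\{e_t:t\in T_j\}$ for $j=0,1$. Let $P=\pos S_0$, $C_1=\cl\pos S_1$ and $W=\R_+w\cap d^\perp$. Then $C_0=P+W$.

\medskip
\textit{Step 1: $\sup_{t\in T_1}\ip{e_t}{d}<0$.} Otherwise there are distinct $t_k\in T_1$ with $\ip{e_{t_k}}{d}\ge-4^{-k}$. Put $b_{t_k}=-2^{-k}$, and $b_t=0$ for all other $t$. By dominated convergence, the sum in (H) tends to $0$ along $z=sd$ as $s\to+\infty$. So it vanishes at some $z$ with $\ip{w}{z}\le0$. Then $z\in C^\circ$, and for some $\varepsilon>0$
\[
-4^{-k}\le\ip{e_{t_k}}{d}\le\varepsilon\ip{e_{t_k}}{z}\le-\varepsilon2^{-k},\quad\forall k,
\]
which is impossible.

We may thus rescale $d$ so that $\ip{e}{d}\le-1$ for all $e\in S\setminus C_0$. The inequality $|\ip{u}{w}|\le-\kappa\ip{u}{d}$ then holds on $S_1$, and hence on $C_1$. In particular,
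\begin{equation}\label{flat}
C_1\cap d^\perp\subset w^\perp.
\end{equation}

\medskip
\textit{Step 2: there do not exist an $S$-rigid subspace $V$, a vector $y\in V^\perp\cap(L^\perp\cup w^\perp)$ and vectors $u_1,\dots,u_r\in U(S,V)$ such that}
\begin{equation}\label{forbid}
u_1\in U(S_1,V),\quad\ip{u_1}{y}<0,\quad\ip{u_j}{y}\le0\ \ (j\le r),\quad-\sum_{j=1}^ru_j\in P.
\end{equation}
Suppose they exist. Note that $d\in V^\perp$, as $V\subset\cl C$. Write $-\sum_ju_j=\sum_{t\in T'}\nu_te_t$, with $T'\subset T_0$ finite and $\nu_t\ge0$. Write also $u_1=\lim_lu^l$, where
\[
u^l=\mu_le_{t_l}+v_l,\qquad\mu_l\ge0,\quad t_l\in T_1,\quad v_l\in V.
\]
After scaling $y$ and dropping finitely many terms, $\ip{u^l}{y}\le-1$ for all $l$. Then $\mu_l>0$, so $\ip{u^l}{d}<0$.

Put $\delta_l=\|u^l-u_1\|^{1/2}+1/l$, so that $0<\delta_l\to0$. For each $k\ge1$ choose $s_k\ge0$ such that $s_k\ip{u^l}{d}\le-\delta_l$ for the finitely many $l$ with $\delta_l>1/k$. The points $z_k=y/k+s_kd\in V^\perp$ then satisfy
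\begin{equation}\label{delta}
\ip{u^l}{z_k}\le-1/k+s_k\ip{u^l}{d}\le-\delta_l,\quad\forall k,l.
\end{equation}
Define $b_t=0$ for $t\in T'\cup T_*$, and $b_t=\sup_k\ip{e_t}{z_k}$ otherwise. Then $b_t\le\ip{e_t}{y}^+$ for all $t$, $\ip{w}{z_k}\le\ip{w}{y}^+$ for all $k$, and
\[
\sum_{t\in T}(\ip{e_t}{z_k}-b_t)^+=\frac1k\sum_{t\in T'\cup T_*}\ip{e_t}{y}^+\longrightarrow0 .
\]
It follows that there is $z$ with
\[
\ip{e_t}{z}\le b_t\quad(t\in T),\qquad\ip{w}{z}\le\ip{w}{y}^+.
\]
Indeed, if $\ip{w}{y}\le0$, this is (H). Otherwise $y\in L^\perp$, and we apply (H) in the variable $z-y$ to the numbers $b_t-\ip{e_t}{y}$, which still vanish on $T_*$.

Now $z\preceq_Sy$. Hence $z\in V^\perp$, and $\ip{u_j}{z}\le0$ for all $j$ by (\ref{rigid}). On the other hand, $\sum_j\ip{u_j}{z}=-\sum_{T'}\nu_t\ip{e_t}{z}\ge0$. So $\ip{u_1}{z}=0$. But (\ref{delta}) yields
\[
\ip{u^l}{z}=\mu_l\ip{e_{t_l}}{z}\le\mu_lb_{t_l}=\sup_k\ip{u^l}{z_k}\le-\delta_l .
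\]
Thus $\delta_l\le\|u^l-u_1\|\,\|z\|\le\delta_l^2\|z\|$ for all $l$, contradicting $0<\delta_l\to0$.

\medskip
\textit{Step 3: $S_0\subset L$.} Put $G=\ri P+W\subset C_0$. If $G$ meets $L$, then some $c\in\ri P$ lies in $L$. For each $e\in S_0$ we have $c-\varepsilon e\in P$ for small $\varepsilon>0$, so $e\in L$, as required.

Suppose that $G\cap L=\emptyset$. By (\ref{C0}), Lemma \ref{chain} applies with $V_0=L$. It gives an $S$-rigid $V\supset L$ disjoint from $G$, and vectors $c\in\ri P$, $w'\in W$ with $-(c+w')\in\pos U(S,V)$. Adding $w'$ shows that $-c\in\pos U(S,V)$, and $c\notin V$ because $c\in G$. Decompose $-c=\sum_ju_j$ as in (\ref{cara}), with $y\in V^\perp\subset L^\perp$.

The numbers $\ip{u_j}{d}$ are nonpositive and sum to $0$, so they all vanish. Moreover,
\[
U(S,V)=U(S_0,V)\cup U(S_1,V)\cup(\R_+w+V),
\]
and by Step 2 no $u_j$ lies in $U(S_1,V)$. Each $u_j$ therefore lies in $U(S_0,V)$ or in $W+V$, whence $-c\in\cl(P+W+V)$. But the polyhedral cone $V-W$ misses $\ri P$. By (F3), some linear form is nonpositive on $P+W+V$ and negative at $c$. This is a contradiction.

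\medskip
\textit{Step 4: $C_1\cap-C_0=\{0\}$.} Suppose that $0\ne c\in C_0$ and $-c\in C_1$. Apply Lemma \ref{chain} to $S_1$, with $V_0=\{0\}$ and $G=\{c\}$. We obtain an $S_1$-rigid, hence $S$-rigid, subspace $V$, a decomposition $-c=\sum_{j=1}^ru_j$ with $u_j\in U(S_1,V)$, and $y\in V^\perp$ with $\ip{u_j}{y}=-1$.

The subspace $V$ and the vectors $u_j$ lie in $C_1$ and, as in Step 3, in $d^\perp$. By (\ref{flat}) they are orthogonal to $w$. So we may subtract a multiple of $w$ from $y$ and assume $y\in w^\perp$. Write $c=c'+w'$ with $c'\in P$ and $w'\in W$. The vectors $u_1,\dots,u_r,w'$ satisfy (\ref{forbid}), contrary to Step 2.

\medskip
\textit{Step 5: conclusion.} By Step 3, $C_0=L+W$, which is closed. By Step 4 and (F1), $C_1+C_0$ is closed, so it contains $\cl C$. If $w\in W$, then (\ref{C0}) gives $-w=c_1+c_0$ with $c_1\in C_1$ and $c_0\in C_0$. Then $c_1=-(w+c_0)\in-C_0$, so $c_1=0$ and $w\in L$. Hence $C_0=L$ in every case, and $S_1=\{e_t:e_t\notin L\}$. Now (a) follows from Step 1, and (b) from Step 4 and (F2).
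\end{pf}

\begin{theorem}[Exactness of the recession criterion]\label{exact}
Let $X=\R^n$. The following statements are equivalent:\newline
$(i)$ Condition $\mathrm{(R)}$ holds.\newline
$(ii)$ The function $\sum^R_{i\in I}g_i-\xs$ attains its infimum for every family $(g_i)_{i\in I}\subset\Gamma(\R^n)$ with a proper robust sum and $g_i^\infty=f_i^\infty$ for all $i$.\newline
$(iii)$ The function $\sum^R_{i\in I}g_i-\xs$ attains its infimum for every family $(g_i)_{i\in I}\subset\Gamma(\R^n)$ with a proper robust sum and $\dom g_i^*=A_i$ for all $i$.
\end{theorem}

\begin{pf}
$[(i)\Longrightarrow(ii)]$ Apply Theorem \ref{exist} to $(g_i)_{i\in I}$, which also satisfies (R).

$[(ii)\Longrightarrow(iii)]$ The families in $(iii)$ are among those in $(ii)$.

$[(iii)\Longrightarrow(i)]$ We work in $\R^{n+1}$ with the variable $z=(x,\tau)$, and write $g=\sum^R_{i\in I}g_i$. Put $\Omega_i=\{0\}\cup(A_i\times\{-1\})$, so that $\co\Omega_i=\{s(a,-1):s\in[0,1],\ a\in A_i\}$.

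\medskip
\textit{Step 1: $\xs\in Z$.} Otherwise, by Lemma \ref{basic}(b), Lemma \ref{lex} applies to $\overline z=(\xs,-1)$ and the family formed by the sets $\co\Omega_i$ and the ray $\R_+w$. It gives $z_k=(x_k,\tau_k)$ and $c_{ik}\ge0$, and we may assume $\tau_k\le0$ for all $k$. Put
\[
b_i(a)=\sup_k(\ip{a}{x_k}-\tau_k-c_{ik})\in\R,\qquad g_i=\sup_{a\in A_i}(\ip{a}{\cdot}-b_i(a)).
\]
Then $g_i(x_k)-\tau_k\le c_{ik}$, and Lemma \ref{basic}(a) yields
\[
g(x_k)-\ip{\xs}{x_k}\le\sum_{i\in I}c_{ik}-\ip{\overline z}{z_k}\longrightarrow-\infty .
\]
In view of (\ref{build}), this contradicts $(iii)$.

\medskip
\textit{Step 2: a linear system satisfying} (H). Write $\xs=\sum_i\lambda_ia_i$ with $\lambda\in\Lambda$ and $a_i\in A_i$. Put $\nu=\sum_i\lambda_i-1\ge0$ and $\overline\omega_i=\lambda_i(a_i,-1)$, so that
\begin{equation}\label{sum}
\sum_i\overline\omega_i=(\xs,-1-\nu).
\end{equation}
Let $T$ consist of the pairs $(i,\omega)$, with $i\in I$ and $\omega\in\Omega_i$, and one more index $*$. Define
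\[
e_{(i,\omega)}=\omega-\overline\omega_i,\qquad e_*=-\nu w.
\]
The last coordinates of these vectors are bounded. Let $S$, $C$ and $L$ be as in Lemma \ref{core}. Let $T_*$ consist of $*$, the pairs $(i,(a_i,-1))$ with $\lambda_i>0$, and the pairs $(i,0)$ with $\lambda_i<1$. Since $e_*+\nu w=0$ and
\begin{equation}\label{anchor}
\lambda_ie_{(i,(a_i,-1))}+(1-\lambda_i)e_{(i,0)}=0,
\end{equation}
the set $T_*$ has the properties required in that lemma.

To check (H), let $b\in\R^T$ vanish on $T_*$ and make the infimum in (H) equal to $0$. The numbers $\beta_i=b_{(i,0)}$ vanish unless $\lambda_i=1$, so $\beta=\sum_i\beta_i$ is a finite sum. Put
\[
g_i(x)=\beta_i+\sup_{a\in A_i}\big(\ip{a}{x}-b_{(i,(a,-1))}\big),\qquad
G_i(z)=\sup_{\omega\in\Omega_i}\big(\ip{e_{(i,\omega)}}{z}-b_{(i,\omega)}\big).
\]
Then $G_i\ge0$ by (\ref{anchor}), and $G_i(x,\tau)=(g_i(x)-\tau)^+-\beta_i-\ip{\overline\omega_i}{(x,\tau)}$. Summing over $i$ and using (\ref{sum}) and Lemma \ref{basic}(a), we get
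\[
g(x)-\ip{\xs}{x}=\beta+\min_{\tau\le0}\Phi(x,\tau),\qquad\Phi(x,\tau):=\sum_iG_i(x,\tau)-\nu\tau .
\]
For $\tau\le0$ we have $0\le\Phi(z)\le\sum_t(\ip{e_t}{z}-b_t)^+$. Hence $\inf(g-\xs)=\beta$. In particular $g$ is proper, and (\ref{build}) applies to each $g_i$. By $(iii)$, $\Phi(z)=0$ for some $z$ with $\tau\le0$. Every term of $\Phi(z)$ then vanishes, so $\ip{e_t}{z}\le b_t$ for all $t$. This proves (H).

\medskip
\textit{Step 3: the cone $C$.} Put $E_J=\sum_{j\in J}A_j-\xs$ and $E=\bigcup_JE_J$. Then $p_J=\sigma_{E_J}$ and $K=E^\circ$. For $J\in\FI$ and $a_j'\in A_j$, (\ref{sum}) gives
\begin{equation}\label{decomp}
\Big(\sum_{j\in J}a_j'-\xs,\,0\Big)=\sum_{j\in J}e_{(j,(a_j',-1))}+\sum_{i\in\supp\lambda\setminus J}e_{(i,0)}+e_*+(|J|-1)w .
\end{equation}
So every vector of $E\times\{0\}$ is a finite sum of elements of $S$.

Conversely, let $(c,0)=\sum_t\gamma_te_t+\gamma w$ be a finite combination with nonnegative coefficients. Take $\varepsilon>0$ with $\varepsilon\sum_t\gamma_t\le1$. For each $i$, the vector $\overline\omega_i+\varepsilon\sum_\omega\gamma_{(i,\omega)}e_{(i,\omega)}$ lies in $\co\Omega_i$; write it as $\lambda_i'(a_i',-1)$. With $\nu'=(1-\varepsilon\gamma_*)\nu+\varepsilon\gamma\ge0$ we obtain
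\[
\varepsilon(c,0)=\Big(\sum_i\lambda_i'a_i'-\xs,\ 1+\nu'-\sum_i\lambda_i'\Big).
\]
Therefore
\begin{equation}\label{back}
\lambda'\in\Lambda,\quad\xs+\varepsilon c=\sum_i\lambda_i'a_i',\quad\text{and }\lambda_i'>0\text{ if }\gamma_{(i,\omega)}>0\text{ for some }\omega\ne0 .
\end{equation}
In particular, $c\in\pos E$ by Lemma \ref{basic}(b).

\medskip
\textit{Step 4: proof of} (R1) \textit{and} (R2). Let $(d,\theta)\in\R^n\times\R$ be the vector given by Lemma \ref{core}(a). By (\ref{decomp}), each $e\in E$ satisfies either $\ip{e}{d}\le-1$, or $\ip{e}{d}=0$ and $(e,0)\in L$. Thus $d\in K$. As $E_J$ is convex, either $d$ vanishes on $E_J$ or $p_J(d)\le-1$. Let $\HH'$ consist of the sets $J$ of the first kind, and put $E_0=E\cap d^\perp=\bigcup_{J\in\HH'}E_J$.

If $e\in E_0$, then $(-e,0)\in C$, so $-e\in\pos E$ by Step 3. Pairing with $d$ shows that $-e\in\pos E_0$. Hence $L_0:=\pos E_0$ is a subspace, and $L_0\times\{0\}\subset L$. Since $K\subset L_0^\perp$ and $d\in K$, we get $\HH'=\HH$ and $M=L_0^\perp$. This gives (R2). We also have
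\begin{equation}\label{active}
\xs=\sum_i\lambda_i'a_i',\quad\lambda'\in\Lambda,\quad a_i'\in A_i\quad\Longrightarrow\quad\supp\lambda'\subset\bigcup_{J\in\HH}J .
\end{equation}
To see this, write $\lambda'$ as a convex combination $\sum_Js_J\mathbf 1_J$ with $s_J>0$. Then $\sum_Js_J(\sum_{j\in J}a_j'-\xs)=0$, and pairing with $d$ shows that each of these $J$ lies in $\HH'$. Applied to $\lambda$, (\ref{active}) yields $\HH\ne\emptyset$, which completes (R1).

\medskip
\textit{Step 5: proof of} (R3). Let $i\in N$ and $a\in A_i$. By (\ref{active}), $\lambda_i=0$, so $e_{(i,(a,-1))}=(a,-1)$. This vector is not in $L$. Otherwise it would have a positive coefficient in a nonnegative combination of elements of $S$ equal to $0$, and (\ref{back}) with $c=0$ would contradict (\ref{active}).

Let $y\in\R^n$. By Lemma \ref{core}(b), we can write $(y,0)=(v,\tau)+(m,-\tau)$, where $(m,-\tau)\in L^\perp$ and $\ip{a}{v}\le\tau$ for all $i\in N$ and $a\in A_i$. Then $v\in D$ and $m\in L_0^\perp=M$. So (R3) holds.
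\end{pf}

\begin{remark}\rm
1. If the $f_i$ are affine, the families in $(ii)$ differ from $(f_i)_{i\in I}$ only in their constant terms. Thus (R) is the exact condition on the slopes for solvability with all constants that make the robust sum proper. This applies to Example \ref{plane}.

2. If $\xs=\sum_i\lambda_ia_i\in Z$, then every objective in $(iii)$ is bounded below by $-\sum_i\lambda_ig_i^*(a_i)$. In this case the failure of (R) produces a finite infimum that is not attained.

3. If each $f_i$ is bounded below, then $p_J\ge-\xs$ for all $J$. Under (R), $\xs$ vanishes on $M$, and (R2) forces $\HH=\FI$. For such families (R) reduces to (\ref{old}), and Theorem \ref{exact} shows that (\ref{old}) is already exact for them.
\end{remark}

The next two examples show that the theorem depends on the additive structure of the problem and on the finite dimension of $X$.

\begin{example}\rm
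On $\R^2$ take $f_1(x)=x_2^2$, $f_2(x)=-x_1$ and $\xs=0$. Then (R) holds, with $\HH=\{\{1\}\}$. Now add to $F_{\{1,2\}}$ alone the function equal to $1/x_2$ for $x_2>0$ and to $+\infty$ elsewhere. No $p_J$ changes, but the maximum of the three functions has the unattained infimum $0$. So (R) is not a solvability criterion for general suprema.
\end{example}

\begin{example}\label{hilbert}\rm
On $X=\ell_2\times\R$ take $f_0(x,t)=\ip{\xs}{(x,t)}=t$ and $f_i(x,t)=x_i$, $i\ge1$. Then $K=\{(x,t):x\le0,\ t\ge0\}$, so $\{0,i\}\notin\HH$ for $i\ge1$. Since $p_{\{0,i\}}(x,t)=x_i\to0$, (R2) fails.

Nevertheless, the analogue of $(ii)$ holds. A family with these recession functions has the form $g_i=f_i-b_i$. If its robust sum $g$ is proper, then $\sum_{i\ge1}(x_i-b_i)^+<+\infty$ for some $x\in\ell_2$. Hence $x'=(\min\{x_i,b_i\})_{i\ge1}\in\ell_2$. At $(x',b_0)$ the objective $g-\xs$ attains its lower bound $g_0-\xs=-b_0$.
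\end{example}

\section{Primal-dual relations}

In \cite[Corollary 3.3]{DGV19}, the equality $\min\RP=\sup\RD$ is proved in $\R^n$ under (\ref{old}) and the convexity of
\[
\mathcal A:=\bigcup_{J\in\FI}\sum_{j\in J}\epi f_j^* .
\]
To dispense with this convexity, we consider the weighted dual problem
\[
\WD\qquad\sup\Big\{-\sum_i\lambda_if_i^*(x_i^*):\lambda\in\Lambda,\ x_i^*\in\dom f_i^*,\ \sum_i\lambda_ix_i^*=\xs\Big\}.
\]
Restricting $\lambda$ to the vectors $\mathbf 1_J$ gives back the value of $\RD$. For $x\in\dom f$ and a feasible point of $\WD$, the primal objective value minus the dual one equals
\begin{equation}\label{gap}
\Big[f(x)-\sum_i\lambda_if_i(x)\Big]+\sum_i\lambda_i\big[f_i(x)+f_i^*(x_i^*)-\ip{x_i^*}{x}\big].
\end{equation}
All the brackets are nonnegative, by Lemma \ref{basic}(b) and the Fenchel inequality. Hence $\sup\RD\le\sup\WD\le\inf\RP$.

Part (b) below is an estimate of Shapley--Folkman type, in the tradition of Aubin and Ekeland \cite{AE}.

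\begin{theorem}[Primal attainment and duality gap]\label{dual}
Let $X=\R^n$ and assume $\mathrm{(R)}$.\newline
$(a)$ One has $\min\RP=\sup\WD$. If $\mathcal A$ is convex, this value also equals $\sup\RD$.\newline
$(b)$ If $f_i\ge-\mu$ for all $i\in I$, where $\mu\ge0$, then $\min\RP-\sup\RD\le n\mu$.
\end{theorem}

\begin{pf}
(a) Let $\mathcal B=\co\bigcup_{J\in\HH}\sum_{j\in J}\epi f_j^*$ and $\psi(u)=\inf\{r:(\xs+u,r)\in\mathcal B\}$. The function $\psi$ is convex, and it is proper because $\psi^*=h$. The cone $(\dom\psi)^\circ=M$ is a subspace, so $0$ cannot be properly separated from $\dom\psi$. Thus $0\in\ri\dom\psi$, and Theorem \ref{exist} gives
\[
\psi(0)=\psi^{**}(0)=-\min h=-\min\RP .
\]
If $(\xs,r)\in\mathcal B$, then Lemma \ref{basic}(b), applied to the sets $\epi f_i^*$, shows that $\sup\WD\ge-r$. If $\mathcal A$ is convex, then $\mathcal B\subset\mathcal A$, so also $\sup\RD\ge-r$. Letting $r$ tend to $\psi(0)$ proves (a).

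(b) Take a feasible point of $\WD$ and keep the $x_i^*$ fixed. The feasible weights supported in the given finite support form a polytope. Without lowering the objective, we may assume that $\lambda$ is one of its vertices. Then either at most $n$ coordinates of $\lambda$ lie in $]0,1[$, or exactly $n+1$ do and $\sum_i\lambda_i=1$. In both cases $\sum_{j\in J}(1-\lambda_j)\le n$ for $J=\supp\lambda$. As $f_j^*(0)\le\mu$, convexity gives
\[
\sum_{j\in J}f_j^*(\lambda_jx_j^*)\le\sum_{j\in J}\lambda_jf_j^*(x_j^*)+n\mu .
\]
The pair $(J,(\lambda_jx_j^*)_{j\in J})$ is feasible for $\RD$, so (b) follows from (a).
\end{pf}

\begin{example}\rm
The constant $n$ in (b) is optimal. Take $f_0=0$, $f_i(x)=\max\{x_i,-\mu\}$ for $i=1,\dots,n$, and $\xs=(\varepsilon,\dots,\varepsilon)$ with $0<\varepsilon<1$. Then $f(x)=\sum_ix_i^+$, $K=\{0\}$ and $\min\RP=0$. A feasible point of $\RD$ with finite value must use every $i\ge1$, with $x_i^*$ equal to $\varepsilon$ times the $i$-th unit vector. So $\sup\RD=-n(1-\varepsilon)\mu$.
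\end{example}

Theorem \ref{dual}(a) and (\ref{gap}) immediately give the following counterpart of \cite[Theorem 4.1]{DGV19}, in which a zero duality gap is no longer part of the statement to be checked.

\begin{corollary}
Let $X=\R^n$, assume $\mathrm{(R)}$, and let $x\in\dom f$. Then $x\in\sol\RP$ if and only if the infimum of $(\ref{gap})$ over the feasible set of $\WD$ is $0$. For a feasible point $(\lambda,(x_i^*))$ of $\WD$, the following statements are equivalent:\newline
$(i)$ $x$ is optimal for $\RP$ and $(\lambda,(x_i^*))$ is optimal for $\WD$.\newline
$(ii)$ $\sum_i\lambda_if_i(x)=f(x)$ and $x_i^*\in\partial f_i(x)$ for all $i\in\supp\lambda$.
\end{corollary}

\section{Best approximate solutions to convex inequality systems}

Let $(A_i)_{i\in I}$ be nonempty closed convex subsets of $\R^n$. Put $A=\bigcup_{i\in I}A_i$ and $L=\lin\pos A$. We consider the possibly inconsistent systems
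\[
\mathrm{(S)}\qquad\{g_i(x)\le0,\ i\in I\},\qquad\text{where }g_i\in\Gamma(\R^n)\text{ and }g_i^\infty=\sigma_{A_i}.
\]
When $A_i=\{a_i\}$, these are the linear systems $\{\ip{a_i}{x}\le b_i,\ i\in I\}$ with arbitrary right-hand sides.

For $1\le q\le\infty$, let $\rho_q(x)\in[0,+\infty]$ be the $\ell_q$ norm of the residual $(g_i^+(x))_{i\in I}$. When $\rho_q$ is proper, its minimizers are the \textit{best $\ell_q$ approximate solutions} of (S). In $\R^n$, the recession hypothesis of \cite[Propositions 6.1 and 6.2]{DGV19} is $A\subset L$. This is the case in which $(i)$ below is vacuous.

\begin{theorem}[Existence of best approximate solutions]
For each $q\in[1,\infty]$, the following statements are equivalent:\newline
$(i)$ There is $c>0$ such that $\dist(a,L)\ge c(1+\|a\|)$ for all $a\in\co(A\setminus L)$.\newline
$(ii)$ For all $y\in\R^n$ and $s\in\R$ there is $m\in L^\perp$ such that $\ip{a}{y+m}\le-s$ for all $a\in A\setminus L$.\newline
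$(iii)$ Every system $\mathrm{(S)}$ for which $\rho_q$ is proper has a best $\ell_q$ approximate solution.\newline
If they fail, then some inconsistent system $\mathrm{(S)}$ satisfies $\inf\rho_q=0$ for all $q\in[1,\infty]$.
\end{theorem}

\begin{pf}
$[(i)\Longleftrightarrow(ii)]$ Let $Q=\cl\pos((A\setminus L)\times\{1\})$. By homogeneity and compactness of the unit sphere, $(i)$ means that $Q\cap(L\times\R)=\{0\}$. By (F2), this is equivalent to $Q^\circ+(L^\perp\times\{0\})=\R^{n+1}$, which is $(ii)$.

$[(ii)\Longrightarrow(iii)]$ Taking $y=0$ and $s=1$ shows that each convex set $A_i$ is either contained in $L$ or disjoint from it. Let $I_0=\{i:A_i\subset L\}$, so that $L=\pos\bigcup_{i\in I_0}A_i$ by (\ref{lin}). Let $\rho\le\rho_q$ be the $\ell_q$ norm of $(g_i^+)_{i\in I_0}$, with $\rho=0$ if $I_0=\emptyset$.

The function $\rho\in\Gamma(\R^n)$ is invariant under translations by $L^\perp$. A recession direction $v$ of its nonempty level sets satisfies $\sigma_{A_i}(v)\le0$ for $i\in I_0$, so $v\in L^\perp$. Hence $\rho$ has a minimizer $y$. Take $x_0$ with $s:=\rho_q(x_0)<+\infty$. By $(ii)$, there is $m\in L^\perp$ with $\sigma_{A_i}(y-x_0+m)\le-s$ for all $i\notin I_0$. For these $i$, (\ref{rec}) gives $g_i(y+m)\le0$. Thus $\rho_q(y+m)=\rho(y)\le\inf\rho_q$.

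$[(iii)\Longrightarrow(ii)]$ Suppose that $(ii)$ fails. In Lemma \ref{core} take $e_{(i,a)}=(a,0)$ for $i\in I$ and $a\in A_i$, and $T_*=\emptyset$. The lineality space in that lemma is $L\times\{0\}$. Its conclusions would give $(A\setminus L)^\circ+L^\perp=\R^n$ and a vector $d\in L^\perp$ with $\ip{a}{d}\le-1$ on $A\setminus L$. Together these imply $(ii)$.

So (H) fails for some $b$. Put $g_i=\sup_{a\in A_i}(\ip{a}{\cdot}-b_{(i,a)})$. The system $\{g_i\le0,\ i\in I\}$ is inconsistent, while for every $q$
\[
\rho_q(x)\le\rho_1(x)\le\sum_{i\in I}\sum_{a\in A_i}(\ip{a}{x}-b_{(i,a)})^+ .
\]
The right-hand side has infimum $0$. By (\ref{build}), this is a system of the form (S). Hence $(iii)$ fails, and the last assertion is proved too.
\end{pf}

\begin{remark}\rm
For a finite linear system, $\co(A\setminus L)$ is compact and disjoint from $L$, so $(i)$ always holds. With $q=2$ this recovers the classical existence of least squares solutions \cite{CHP}, which the hypothesis $A\subset L$ does not cover. Condition $(i)$ describes exactly the infinite families of coefficient vectors to which that classical result extends.
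\end{remark}

\end{document}
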